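\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tQ}{\widetilde{\mathcal{Q}}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf An Elementary Proof of Ergodicity for the Adaptive Pseudo-Marginal Algorithm}
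\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Pseudo-Marginal (APM) algorithm of Abaoubida, Bédard and Maire
samples from a posterior with intractable likelihood while tuning the number of
particles in the likelihood estimator. Its convergence proof relies on a
polynomial drift theorem and on the theory of adaptive chains with subgeometric
kernels. We give a short, self-contained proof that uses neither. Two linear
inequalities show that the process stays bounded in probability, whatever the
adaptation rule. A third then gives convergence in total variation. Of the seven
original assumptions, we keep those on the target and the proposal, and replace
the other five by one moment bound that they imply. The proof also covers the
algorithm as it is run in practice, with no artificial perturbation of the
estimator.
\end{abstract}

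\noindent{\it Keywords:} Adaptive MCMC, Doeblin condition, Intractable likelihood.

\section{Introduction}
\label{sec-intro}

Consider a Bayesian model with data $y$, parameter $\theta\in\reals^d$ and
posterior density $\pi(\theta)\propto p_T(y|\theta)p(\theta)$. To sample from
$\pi$, the Metropolis--Hastings algorithm needs the value of the likelihood
$p_T(y|\theta)$ at each proposed point. The Pseudo-Marginal (PM) algorithm
\cite{beaumont,AR} needs only an unbiased estimate of it, usually computed from
$N$ particles. A larger $N$ reduces the noise and makes each iteration more
expensive; rules for choosing it are given in \cite{schmon}.

Abaoubida, Bédard and Maire \cite{ABM} introduced the Adaptive Pseudo-Marginal
(APM) algorithm, which updates $N$ during the run. Their main result
\cite[Theorem~1]{ABM} states that, under seven assumptions, the law of the
parameter converges to $\pi$ in total variation. There are two obstacles. The
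invariant law of the extended chain changes with $N$, and PM kernels need not be
geometrically ergodic, so the usual sufficient condition for \textit{containment}
\cite{RR} is unavailable.

The proof in \cite{ABM}, the only one we know of, takes a polynomial drift
inequality from Andrieu and Vihola \cite[Theorem~38]{AV}. It perturbs the
estimator in order to seek a minorizing measure common to all $N$, and checks
irreducibility and aperiodicity. It then uses the subgeometric convergence
bounds, return-time estimates and coupling of Atchadé and Fort \cite{AF}, and
ends with a last-visit decomposition. Other general results allow the invariant
law to vary \cite{FMP,PHL}, and the framework of \cite{PHL} includes adaptive PM
methods. Boundedness in probability is used as a route to ergodicity in
\cite{craiu,chotard}. To apply any of these results to the APM algorithm, one
must still verify a stability condition.

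We prove both stability and convergence directly, from one-step inequalities.
For stability, we use a small negative power of the \emph{estimated} posterior
density. This function has a geometric drift except where the likelihood is
heavily overestimated, and a second inequality shows that those states contribute
little to its mean. For convergence, we compare the law of the state with the
invariant law separately for each value of $N$, so that no common invariant or
minorizing measure is needed. The proof uses no coupling, stopping time or
ergodic theorem, and no result from the works cited.

Sections~\ref{sec-pm} and~\ref{sec-apm} describe the algorithms.
Section~\ref{sec-erg} states the results and identifies the classical ideas behind
them, and Section~\ref{sec-ex} treats importance sampling. All proofs are in
Appendix~\ref{app}.

\section{The Pseudo-Marginal Algorithm}
\label{sec-pm}

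We mostly keep the notation of \cite{ABM}. The weight $W_{N,\theta}>0$ is the
likelihood estimator divided by the likelihood, so $\E[W_{N,\theta}]=1$. Fix
$\delta\in[0,1)$, let $\xi$ be an independent uniform variable on
$[1-\delta,1+\delta]$, and let $\tQ_{N,\theta}$ be the law of
$\tW_{N,\theta}=W_{N,\theta}\,\xi$. The theory in \cite{ABM} takes $\delta>0$,
while the simulations take $\delta=0$, that is, $\xi=1$. We allow both.

Write $x=(\theta,w)$ and $x'=(\vartheta,z)$ for points of
$\X=\reals^d\times(0,\infty)$, and set
\[
s(x)=\pi(\theta)\,w,
\qquad
\tilde\pi_N(\dd x)=s(x)\,\tQ_{N,\theta}(\dd w)\,\dd\theta .
\]
Thus $s$ is the estimated posterior density. Since the weights have mean one,
$\tilde\pi_N$ is a probability measure with $\theta$-marginal $\pi$.

Let $q$ be a symmetric proposal density. From $x$, the PM algorithm draws
$\vartheta\sim q(\cdot|\theta)$ and $z\sim\tQ_{N,\vartheta}$, and moves to $x'$
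with probability $1\wedge t$, where
\[
t=s(x')/s(x).
\]
We write $\Prob_{N,x}$ and $\E_{N,x}$ for probability and expectation over the
proposal $x'$. With $\varrho_N(x)=1-\E_{N,x}[1\wedge t]$, the transition kernel is
\begin{equation}
\tilde P_N(x,\dd x')
=\frac{q(\vartheta|\theta)}{s(x)\vee s(x')}\,\tilde\pi_N(\dd x')
+\varrho_N(x)\,\delta_x(\dd x').
\label{kernel}
\end{equation}
The fraction is symmetric in $x$ and $x'$, so $\tilde\pi_N\tilde P_N=\tilde\pi_N$.

\section{The Adaptive Pseudo-Marginal Algorithm}
\label{sec-apm}

At iteration $\ell$, the APM algorithm has a state $X_\ell=(\theta_\ell,\tW_\ell)$
and a number of particles $N_\ell$, which lies in a set $\Nset$ of positive
integers. Both are adapted to a filtration $(\mathcal G_\ell)$, and by definition
\cite[Equation~(17)]{ABM},
\begin{equation}
\Prob(X_{\ell+1}\in A\,|\,\mathcal G_\ell)=\tilde P_{N_\ell}(X_\ell,A),
\qquad A\in\mathcal B(\X).
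\label{dynamics}
\end{equation}
The initial distribution is arbitrary.

The iterations are grouped into epochs of fixed length. After epoch $j$, with
probability $p_j$, an estimate of the standard deviation of the log-weight is used
to decide whether to raise, lower or keep $N$. Otherwise $N$ is unchanged. The
algorithm requires $p_j\to0$, and therefore
\begin{equation}
\Prob(N_{\ell+1}\neq N_\ell)\underset{\ell\to\infty}{\longrightarrow}0.
\label{diminishing}
\end{equation}
We use nothing about the algorithm beyond \eqref{dynamics} and \eqref{diminishing}.

\section{Ergodicity of the Adaptive Pseudo-Marginal Algorithm}
\label{sec-erg}

This section leads to Theorem~\ref{thm} through two steps: stability
(Proposition~\ref{prop-stab}) and contraction (Proposition~\ref{prop-contr}). For
a finite signed measure $\sigma$, we write $|\sigma|$ for its variation measure
and $\|\sigma\|_\TV$ for the total mass of $|\sigma|$. For $R\geq1$, let
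\[
C_R=\{(\theta,w)\in\X:\|\theta\|\leq R,\ w\leq R\}.
\]
The first two assumptions are Assumptions~1 and~2 of \cite{ABM}.

\begin{hypothesis}[Target Density]
\label{hyp-target}
The density $\pi$ is positive and continuously differentiable on $\reals^d$, and
\[
\lim_{\|\theta\|\to\infty}\frac{\theta}{\|\theta\|}\cdot\nabla\log\pi(\theta)=-\infty,
\qquad
\limsup_{\|\theta\|\to\infty}\frac{\theta}{\|\theta\|}\cdot
\frac{\nabla\pi(\theta)}{\|\nabla\pi(\theta)\|}<0 .
\]
\end{hypothesis}

\begin{hypothesis}[Proposal Density]
\label{hyp-prop}
The proposal is a symmetric random walk, and for each $\rho>0$ there is
$\varepsilon_\rho>0$ such that $q(\vartheta|\theta)\geq\varepsilon_\rho$ whenever
$\|\vartheta-\theta\|\leq\rho$.
\end{hypothesis}

\begin{hypothesis}[Moment of the Weights]
\label{hyp-mom}
There are $\beta>1$ and $M<\infty$ such that $\E[\tW_{N,\theta}^{\beta}]\leq M$
for every $N\in\Nset$ and almost every $\theta$.
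\end{hypothesis}

The exceptional null set plays no role, since $q(\cdot|\theta)$ and $\pi$ are
densities.

\begin{remark}
\label{rem-compare}
The assumptions of \cite{ABM} imply Assumption~\ref{hyp-mom}. The analysis there
takes the particle numbers in $\Nset=\{N:N\geq N_*\}$, where $N_*$ is the
threshold denoted $N_0$ in that paper. Its Assumptions~3 and~4 say that, for some
$\alpha>0$ and $\beta>1$,
\[
M_*=\operatorname*{ess\,sup}_\theta\,
\E\big[W_{N_*,\theta}^{-\alpha}\vee W_{N_*,\theta}^{\beta}\big]<\infty,
\]
and that $\E[f(W_{N,\theta})]\leq\E[f(W_{N_*,\theta})]$ for $N\geq N_*$ and convex
$f$. Taking $f(w)=|w|^\beta$ and using $\xi\leq2$ gives Assumption~\ref{hyp-mom}
with $M=2^\beta M_*$. We do not use the negative moment or Assumptions~5--7 of
\cite{ABM} (consistency of the estimator, continuity of its mean absolute
deviation, and positivity of the rejection probability).
\end{remark}

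Assumptions~\ref{hyp-target}--\ref{hyp-mom} are in force in all the statements
below. We first show that, far from the origin, a fixed fraction of the proposals
increase $\pi$ by a large factor and carry a weight of at least $1/2$. The
geometric part is a version of the cone argument of Jarner and Hansen \cite{JH}.

\begin{lemma}[Uphill Proposals]
\label{lem-uphill}
There exist $c\in(0,1]$ and a function $g$ on $\reals^d$, with $\inf g>0$ and
$g(\theta)\to\infty$ as $\|\theta\|\to\infty$, such that
\[
\Prob_{N,x}\big(t\geq g(\theta)/w\big)\geq c
\qquad\text{for all } N\in\Nset \text{ and } x=(\theta,w)\in\X .
\]
Moreover, $\pi(\theta)\to0$ as $\|\theta\|\to\infty$.
\end{lemma}

Negative powers of $\pi$ are the standard drift functions for random walk
Metropolis chains \cite{RT,JH}, and \cite{AV} multiplies such a power by a
function of $w$ that is large near $0$ and $\infty$. We use a negative power of
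$s$, because its relative change in one move depends on $t$ alone. Define
\[
\eta=c/4,\qquad V(x)=1+s(x)^{-\eta},\qquad V_r(x)=V(x)\,\ind_{\{r<w\leq2r\}} .
\]

\begin{lemma}[One-Step Inequalities]
\label{lem-step}
There exist $\gamma\in(0,1]$ and finite constants $b_R$ such that, for all
$N\in\Nset$ and $R,r\geq1$,
\begin{align}
\tilde P_NV&\leq(1-\eta)V+2\eta V\ind_{\{w>R\}}+b_R,
\label{drift}\\
\tilde P_NV_r&\leq(1-\gamma/r)V_r+Mr^{-\beta}V .
\label{band}
\end{align}
\end{lemma}

Inequality \eqref{drift} is a geometric drift with an error term at large weights.
Inequality \eqref{band} says that mass weighted by $V$ enters the band
$\{r<w\leq2r\}$ at rate at most $Mr^{-\beta}$ and is removed at rate at least
$\gamma/r$. (The same removal rate underlies the polynomial drift in \cite{AV}.)
The band therefore holds a share $O(r^{1-\beta})$ of that mass. These shares are
summable over dyadic $r$, so the error term in \eqref{drift} can be absorbed.

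\begin{proposition}[Stability]
\label{prop-stab}
Every process satisfying \eqref{dynamics} has
\[
\lim_{R\to\infty}\ \sup_{\ell\geq0}\,\Prob(X_\ell\notin C_R)=0 .
\]
\end{proposition}

The invariant laws have the same property. Indeed,
$w\ind_{\{w>R\}}\leq R^{1-\beta}w^\beta$ gives
\begin{equation}
\sup_{N\in\Nset}\tilde\pi_N(C_R^c)\leq\pi(\|\theta\|>R)+MR^{1-\beta}
\underset{R\to\infty}{\longrightarrow}0 .
\label{tail}
\end{equation}

The second step is Doeblin's contraction argument, localized to $C_R$. This
calculation is standard; see Cañizo and Mischler \cite[Section~3]{CM}, who build
on Hairer and Mattingly \cite{HM}. The minorization it needs can be read from
\eqref{kernel}.

\begin{proposition}[Contraction]
\label{prop-contr}
For every sufficiently large $R$ there is $\kappa\in(0,1]$ such that, for all
$N\in\Nset$ and all finite signed measures $\sigma$ with $\sigma(\X)=0$,
\[
\|\sigma\tilde P_N\|_\TV\leq(1-\kappa)\|\sigma\|_\TV+2\kappa\,|\sigma|(C_R^c).
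\]
\end{proposition}

Although $\kappa$ may be very small, it also multiplies the error term, so it
cancels when we pass to the limit.

\begin{theorem}
\label{thm}
Under Assumptions~\ref{hyp-target}--\ref{hyp-mom}, for any $\delta\in[0,1)$ and any
initial distribution, every process satisfying \eqref{dynamics} and
\eqref{diminishing} has
\[
\|\mathcal L(\theta_\ell)-\pi\|_\TV\underset{\ell\to\infty}{\longrightarrow}0,
\]
where $\mathcal L(\theta_\ell)$ is the law of $\theta_\ell$. In particular, the APM
algorithm is ergodic.
\end{theorem}

By Remark~\ref{rem-compare}, this contains \cite[Theorem~1]{ABM}.

\begin{remark}
Our minorizing measure depends on $N$. A common one, as asserted in
\cite[Proposition~3]{ABM}, need not exist. Let $\pi$ and $q$ be Gaussian, let
$W_{1,\theta}$ be uniform on $\{1/2,3/2\}$, let $W_{N,\theta}=1$ for $N\geq2$, and
take $0<\delta<1/5$. The seven assumptions of \cite{ABM} hold with $N_*=1$, but
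$\tQ_{1,\theta}$ and $\tQ_{2,\theta}$ have disjoint supports. A measure lying below
both $\tilde P_1(x,\cdot)$ and $\tilde P_2(x,\cdot)$ is then concentrated on
$\{x\}$, so it vanishes if this holds at two points $x$. Theorem~\ref{thm} shows
that the main conclusion of \cite{ABM} is unaffected.
\end{remark}

\section{Importance Sampling Example}
\label{sec-ex}

Both examples in \cite{ABM} have weights of the form
\[
W_{N,\theta}=\prod_{i=1}^T\frac1N\sum_{n=1}^N\omega_{i,n}(\theta),
\]
where the $\omega_{i,n}(\theta)$ are independent, positive, of mean one, and
identically distributed in $n$. For any $N,N_*\geq1$, Jensen's inequality and the
bound $W_{1,\theta}\leq N_*^TW_{N_*,\theta}$ give
\[
\E[W_{N,\theta}^\beta]\leq\E[W_{1,\theta}^\beta]
\leq N_*^{T\beta}\,\E[W_{N_*,\theta}^\beta].
\]
Hence Assumption~\ref{hyp-mom} holds for all positive integers $N$ once it holds for
one, and no lower threshold on $N_\ell$ is needed. For the synthetic model,
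Assumptions~\ref{hyp-target} and~\ref{hyp-prop} and the bound
$\sup_\theta\E[W_{1,\theta}^2]<\infty$ are checked in \cite[Appendix~C]{ABM}.
Theorem~\ref{thm} therefore applies to the sampler with $\delta=0$ that was run on
that model.

\section{Conclusion}
\label{sec-conclusion}

The ergodicity of the APM algorithm follows from three one-step inequalities:
\eqref{drift}, \eqref{band} and Proposition~\ref{prop-contr}. They require only that
the weights have a uniformly bounded moment of some order above one. The
adaptation rule enters once, through \eqref{diminishing}, in the last lines of the
proof. Like \cite[Theorem~1]{ABM}, the result is qualitative; we have not addressed
rates of convergence or a central limit theorem.

\appendix

\section{Proofs of the Main Results}
\label{app}

\subsection{Uphill Proposals}

\begin{proof}[Proof of Lemma~\ref{lem-uphill}]
Put $G=\nabla\log\pi$ and $e(u)=u/\|u\|$, with $e(0)=0$. By
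Assumption~\ref{hyp-target}, $\|G(u)\|\to\infty$ as $\|u\|\to\infty$, and there is
$\epsilon\in(0,1)$ such that $-e(u)\cdot G(u)\geq3\epsilon\|G(u)\|$ for large
$\|u\|$. Let $B_\theta$ be the ball of radius $\epsilon$ centered at
$\theta-e(\theta)$, and define
\[
g(\theta)=\frac12\inf_{\vartheta\in B_\theta}\frac{\pi(\vartheta)}{\pi(\theta)} .
\]
Let $\vartheta\in B_\theta$ and let $u$ lie on the segment from $\theta$ to
$\vartheta$. Then $\|u-\theta\|\leq2$, so for large $\|\theta\|$ we have
$\|e(u)-e(\theta)\|\leq4/\|\theta\|\leq\epsilon$. Thus $\vartheta-\theta$ is within
$2\epsilon$ of $-e(u)$, and $(\vartheta-\theta)\cdot G(u)\geq\epsilon\|G(u)\|$.
Integrating along the segment gives
\[
\log\{2g(\theta)\}\geq\epsilon\inf_{\|u-\theta\|\leq2}\|G(u)\|
\underset{\|\theta\|\to\infty}{\longrightarrow}\infty .
\]
Since $\pi$ is positive and continuous, $g$ is also bounded away from zero on
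bounded sets, so $\inf g>0$. From
$1\geq\int_{B_\theta}\pi\geq2g(\theta)\pi(\theta)\Leb(B_0)$ we get $\pi(\theta)\to0$.

For $z\sim\tQ_{N,\vartheta}$ and almost every $\vartheta$, the identity $\E[z]=1$
and Hölder's inequality give
\[
\tfrac12\leq\E\big[z\ind_{\{z\geq1/2\}}\big]
\leq M^{1/\beta}\,\Prob(z\geq1/2)^{1-1/\beta}.
\]
The event $\{\vartheta\in B_\theta,\ z\geq1/2\}$ therefore has
$\Prob_{N,x}$-probability at least
$c=\varepsilon_2\Leb(B_0)(2^\beta M)^{-1/(\beta-1)}$. On this event,
$t\geq g(\theta)/w$.
\end{proof}

\subsection{One-Step Inequalities}

\begin{proof}[Proof of Lemma~\ref{lem-step}]
Since $V(x')=1+t^{-\eta}s(x)^{-\eta}$,
\[
\tilde P_NV(x)-V(x)=\{V(x)-1\}\,\E_{N,x}[\phi(t)],
\qquad \phi(t)=(1\wedge t)(t^{-\eta}-1).
\]
For $t\leq1$ we have $\phi(t)=t^{1-\eta}-t\leq\eta$, because
$t^{1-\eta}\leq(1-\eta)t+\eta$. Also $\phi(t)\leq0$ for $t\geq1$, and
$\phi(t)\leq-1/2$ for $t\geq2^{1/\eta}$. Hence $\tilde P_NV\leq(1+\eta)V$
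everywhere, which proves \eqref{drift} when $w>R$. If $g(\theta)\geq2^{1/\eta}w$,
Lemma~\ref{lem-uphill} gives $\E_{N,x}[\phi(t)]\leq\eta-c/2=-\eta$, so
$\tilde P_NV(x)\leq(1-\eta)V(x)+\eta$. The remaining points satisfy
\[
2^{-1/\eta}g(\theta)<w\leq R .
\]
On this set $\theta$ is bounded, since $g\to\infty$, and $w$ is bounded away from
zero, since $\inf g>0$. So $V$ is bounded there, and \eqref{drift} holds with a
constant $b_R$ that does not depend on $N$.

For \eqref{band}, put $\gamma=c\,(1\wedge\frac12\inf g)$ and write
\[
\tilde P_NV_r(x)=\varrho_N(x)V_r(x)+\E_{N,x}[(1\wedge t)V_r(x')].
\]
If $V_r(x)\neq0$, then $w\leq2r$, and Lemma~\ref{lem-uphill} gives
$1-\varrho_N(x)\geq c\,\{1\wedge g(\theta)/(2r)\}\geq\gamma/r$. This bounds the first
term. Next, $1\wedge t\leq1\wedge t^\eta$ implies $(1\wedge t)V(x')\leq V(x)$. By
Markov's inequality, the second term is thus at most
$V(x)\,\Prob_{N,x}(z>r)\leq Mr^{-\beta}V(x)$.
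\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Proposition~\ref{prop-stab}]
The event $\{V(X_0)\vee\tW_0\leq R_0\}$ belongs to $\mathcal G_0$, so conditioning
on it preserves \eqref{dynamics}. Its probability tends to one as $R_0\to\infty$.
We may therefore assume that it holds almost surely for some $R_0\geq1$.

Let $v_\ell=\max_{k\leq\ell}\E[V(X_k)]$, which is finite by \eqref{drift}. For
$r\geq R_0$ we have $\E[V_r(X_0)]=0$, and \eqref{dynamics} and \eqref{band} give
\[
\E[V_r(X_{\ell+1})]\leq(1-\gamma/r)\,\E[V_r(X_\ell)]+Mr^{-\beta}v_\ell .
\]
As $v_\ell$ is non-decreasing, induction yields
$\E[V_r(X_\ell)]\leq(M/\gamma)\,r^{1-\beta}v_\ell$. Summing over $r,2r,4r,\dots$,
\begin{equation}
\E\big[V(X_\ell)\ind_{\{\tW_\ell>r\}}\big]\leq D\,r^{1-\beta}v_\ell,
\qquad D=\frac{M}{\gamma(1-2^{1-\beta})}.
\label{share}
\end{equation}
Choose $R_1\geq R_0$ with $DR_1^{1-\beta}\leq1/4$. Then \eqref{drift} and
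\eqref{share} give
\[
\E[V(X_{\ell+1})]\leq(1-\eta/2)\,v_\ell+b_{R_1},
\]
so by induction $v_\ell\leq v:=v_0\vee(2b_{R_1}/\eta)$ for all $\ell$.

Now let $R\geq r\geq R_0$. If $X_\ell\notin C_R$, then either $\tW_\ell>r$ or
$s(X_\ell)\leq r\sup_{\|\theta\|>R}\pi(\theta)$. We bound the first event by
\eqref{share}, using $V\geq1$, and the second by Markov's inequality, using
$V\geq s^{-\eta}$:
\[
\sup_{\ell}\Prob(X_\ell\notin C_R)
\leq vD\,r^{1-\beta}+v\Big(r\sup_{\|\theta\|>R}\pi(\theta)\Big)^{\eta}.
\]
Let $R\to\infty$, and then $r\to\infty$.
\end{proof}

\subsection{Contraction}

\begin{proof}[Proof of Proposition~\ref{prop-contr}]
Write $C=C_R$. By \eqref{tail}, for large $R$ we have $\tilde\pi_N(C)\geq1/2$ for
all $N$. On $C$ we have $s\leq R\sup\pi<\infty$, so \eqref{kernel} gives
\[
\tilde P_N(x,\cdot)\geq\kappa\,\ind_C(x)\,\nu_N,
\qquad
\nu_N=\tilde\pi_N(\,\cdot\,|\,C),\qquad
\kappa=\frac{\varepsilon_{2R}}{2R\sup\pi}.
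\]
The kernel $H(x,\cdot)=\tilde P_N(x,\cdot)-\kappa\ind_C(x)\nu_N$ is non-negative
with total mass $1-\kappa\ind_C(x)$, and
$\sigma\tilde P_N=\sigma H+\kappa\,\sigma(C)\,\nu_N$. Hence
\[
\|\sigma\tilde P_N\|_\TV
\leq(1-\kappa)\|\sigma\|_\TV+\kappa\,|\sigma|(C^c)+\kappa\,|\sigma(C)| .
\]
Finally, $\sigma(\X)=0$ gives $|\sigma(C)|=|\sigma(C^c)|\leq|\sigma|(C^c)$.
\end{proof}

\subsection{Ergodicity}

\begin{proof}[Proof of Theorem~\ref{thm}]
For $N\in\Nset$, define a signed measure $\sigma_{\ell,N}$ of total mass zero, and
a number $\Delta_\ell\leq2$, by
\[
\sigma_{\ell,N}=\E\big[\ind_{\{N_\ell=N\}}(\delta_{X_\ell}-\tilde\pi_N)\big],
\qquad
\Delta_\ell=\sum_{N\in\Nset}\|\sigma_{\ell,N}\|_\TV .
\]
The $\theta$-marginal of $\sum_N\sigma_{\ell,N}$ is $\mathcal L(\theta_\ell)-\pi$, so
it suffices to prove that $\Delta_\ell\to0$.

By \eqref{dynamics} and the invariance of $\tilde\pi_N$,
\[
\sigma_{\ell,N}\tilde P_N
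=\E\big[\ind_{\{N_\ell=N\}}(\delta_{X_{\ell+1}}-\tilde\pi_N)\big].
\]
This differs from $\sigma_{\ell+1,N}$ only in the indicator. Since
$\|\delta_x-\tilde\pi_N\|_\TV\leq2$ and
$\sum_N|\ind_{\{N_{\ell+1}=N\}}-\ind_{\{N_\ell=N\}}|=2\,\ind_{\{N_{\ell+1}\neq N_\ell\}}$,
\begin{equation}
\sum_N\|\sigma_{\ell+1,N}-\sigma_{\ell,N}\tilde P_N\|_\TV
\leq4\,\Prob(N_{\ell+1}\neq N_\ell).
\label{switch}
\end{equation}

Fix $\epsilon>0$. By Proposition~\ref{prop-stab} and \eqref{tail}, we can choose $R$
so large that Proposition~\ref{prop-contr} applies and, for every $\ell$,
\[
\sum_N|\sigma_{\ell,N}|(C_R^c)
\leq\Prob(X_\ell\notin C_R)+\sup_N\tilde\pi_N(C_R^c)\leq\epsilon .
\]
Apply Proposition~\ref{prop-contr} to each $\sigma_{\ell,N}$, sum over $N$, and use
\eqref{switch}:
\[
\Delta_{\ell+1}\leq(1-\kappa)\Delta_\ell+2\kappa\epsilon+4\,\Prob(N_{\ell+1}\neq N_\ell).
\]
The last term tends to zero by \eqref{diminishing}. Taking upper limits and dividing
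by $\kappa$ gives $\limsup_\ell\Delta_\ell\leq2\epsilon$. As $\epsilon$ is
arbitrary, $\Delta_\ell\to0$.
\end{proof}

\end{document}
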